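\documentclass[11pt,reqno,oneside]{amsbook}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{section}{chapter}
\numberwithin{equation}{chapter}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}

\title{The coarsest discretization of gaussian mean parameters that preserves the posterior under a product prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $d$ parameters be drawn independently from a known prior of finite variance and observed in white gaussian noise of known level. We ask how many nats are needed, as $d\to\infty$, to encode the parameter vector without access to the data, so that the decoded vector has the right posterior distribution up to a fixed mean total variation error. Fossgaard proposed a grid with mesh of order $d^{-1/2}$. We show that this grid is optimal to within $O(d)$ nats if the decoded vector must stay in the cell of the original one. Without that restriction we determine the optimal length to within $O(d)$ for every such prior. For a bounded density it is $\frac d4\log d$, against $\frac d2\log d$ for the grid. For a prior of exact dimension $\alpha>0$ it is asymptotic to $\frac{\alpha}{2(1+\alpha)}d\log d$, against $\frac\alpha2 d\log d$. For gaussian priors we also find the exact coefficient of $d$. For generalized gaussian priors of shape at most $2$ we find it up to a gap that vanishes at high signal to noise ratio.
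\end{abstract}

\maketitle
\tableofcontents

\chapter{Introduction}

This paper determines how far the discretization of the mean parameters in Fossgaard's thesis \cite{Fos} can be coarsened, when the precision of the posterior is measured in total variation. The lower bounds hold for cells of any shape and for randomized encoders. The matching constructions need no smoothness of the prior. For priors with a bounded density, asymptotically half of the code length can be saved, and no more. For general priors the saving is governed by intervals whose length times prior mass is $d^{-1/2}$, and it is not determined by the information dimension.

\section{Code lengths and the mesh of the parameter grid}

A two-part code rounds the parameters to a grid, with a mesh chosen to make the total description short \cite{Ris,WF}. Fossgaard \cite[Chapter 2]{Fos} asks instead for the coarsest grid that still gives the posterior distribution to a prescribed precision. For $d$ gaussian means and noise variance $\tau^{-1}$ he arrives at a mesh of order $(\tau d)^{-1/2}$, by bounding the relative variation of the posterior density over the cell around the estimate.

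The factor $d^{-1/2}$ is expensive. It adds $\frac d2\log d$ nats to the description of the parameters, although the data contain only $O(d)$ nats of information about them. The thesis does not examine whether other cells, or other ways of recovering the posterior from the cell probabilities, avoid this cost.

\section{Approximate sufficiency and blind compression}

With the roles of data and parameter exchanged, our question is one about approximately sufficient statistics. The closest result is that of Hayashi and Tan \cite{HT}. They show that $n$ observations from a regular model of fixed dimension $d$ can be regenerated from $\frac d2\log n+O(1)$ nats, and that the coefficient of $\log n$ is optimal. They do not determine how the remainder grows with $d$. Corollary \ref{cor:suff} finds this growth for the gaussian location model with a gaussian prior.

Our problem is also an instance of blind compression of classical distributions with a global error criterion. Koashi and Imoto \cite{KI} found the rate at vanishing error, and Anshu, Leung and Touchette \cite{ALT} proved lower bounds at small fixed error. These results concern finite alphabets, where the code length is linear in the number of coordinates. For the continuous priors that interest us it is superlinear. We know of no earlier determination of its order for general priors, or of its second term in the gaussian case.

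Several ideas are borrowed. Interpolating a histogram removes its first order error \cite{Sco}, while positive linear methods generally cannot remove the second order error \cite{Kor}. A relative change of order $d^{-1/2}$ in the variance of a $d$-dimensional gaussian is at the limit of detection, a fact which also underlies sample amplification \cite{AGSV}. Partitions that balance mass against length go back to Birman and Solomyak \cite{BS}, and $\alpha/(1+\alpha)$ is known as the eigenvalue counting exponent of a string with a Cantor mass distribution \cite{MR}. The proofs use scoring rules in the manner of Savage \cite{Sav}, a separation argument in the manner of Strassen \cite{Str}, a one-sided form of the pointwise inequality of Haj\l asz \cite{Haj}, and the soft covering method of Cuff \cite{Cuf}.

\section{Organization of the paper}

Chapter 2 defines the problem and states the three theorems. Chapter 3 applies them to generalized gaussian priors and to sufficient statistics. The theorems are proved in the appendices.

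\chapter{Development of the code length bounds}

\section{The data model and the notion of discretization}

Let $\mu$ be a probability distribution on $\R$ with finite variance. We take the noise deviation as the unit of length and consider
\begin{equation}
x=\theta+\eta,\qquad \theta\sim\mu^{d},\qquad \eta\sim\mathcal N(0,I_d),
\end{equation}
with $\theta$ and $\eta$ independent. This is the model of \cite{Fos} for the $d$ selected coefficients, with the noise level and the prior held fixed.

\begin{definition}
A \emph{discretization of size $N$} consists of a possibly randomized map $\theta\mapsto J\in\{1,\dots,N\}$ and probability distributions $Q_1,\dots,Q_N$ on $\R^d$, none of which depend on $x$. The decoded parameter $\theta'$ is drawn from $Q_J$, so its posterior distribution is $\sum_jP(J=j\,|\,x)Q_j$. The \emph{error} is
\[
E_x\TV\big(\law(\theta|x),\law(\theta'|x)\big)=\TV\big(\law(x,\theta),\law(x,\theta')\big),
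\]
where $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. The discretization is \emph{cellwise} if $J$ is the index of the cell containing $\theta$ in a Borel partition $C_1,\dots,C_N$, and $Q_j(C_j)=1$ for all $j$.
\end{definition}

Replacing the posterior density by its average on each cell of a grid is a cellwise scheme. We allow each $Q_j$ to be arbitrary, so that singular priors are covered as well. The error criterion differs from that of \cite{Fos}, which is pointwise and concerns one cell.

Fix $0<\varepsilon<1$. Let $L_d(\varepsilon)$ be the least value of $\log N$ over discretizations with error at most $\varepsilon$, and let $L_d^{\rm cell}(\varepsilon)$ be the least value over cellwise ones. All limits are taken as $d\to\infty$ with $\mu$ and $\varepsilon$ fixed, and implied constants may depend on both.

\section{Outline of the strategy}

The following heuristic explains the scales. For a smooth prior, a step function with mesh $\delta$ has relative error of order $\delta$ in each coordinate. These errors add in squares, which forces $\delta\lesssim d^{-1/2}$. Overlapping distributions $Q_j$ can cancel the first order error. What remains is an added variance of order $\delta^2$, which goes unnoticed if $\delta^2\lesssim d^{-1/2}$.

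If the support of the prior has gaps, the cancellation requires mass to be carried across them. The cost of a cell is then its length times its prior mass, in place of its squared length. We prove the lower bound with a test that measures this cost, and we obtain the decoder by convex duality.

\section{Cellwise discretizations}

Write $H$ for Shannon entropy. The first result says that Fossgaard's mesh cannot be improved by changing the shape of the cells.

\begin{theorem}\label{thm:cell}
For every prior $\mu$ with finite variance and every $0<\varepsilon<1$,
\[
L_d^{\rm cell}(\varepsilon)=d\,H\big(\lfloor\sqrt d\,\theta_1\rfloor\big)+O(d).
\]
The bound is attained by a cubic grid with mesh of order $d^{-1/2}$, with the least probable cubes merged into one cell.
\end{theorem}
\begin{proof}
See Appendix \ref{app:cell}.
\end{proof}

\section{Arbitrary discretizations}

For $t>0$ and $z\in\R$ define
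\begin{equation}
r_t(z)=\inf\{r>0:\ r\,\mu([z-r,z+r])\ge t\},\qquad
S_\mu(t)=E\log\frac{r_t(\theta_1)}{t}.
\end{equation}

\begin{theorem}\label{thm:main}
For every prior $\mu$ with finite variance and every $0<\varepsilon<1$,
\[
L_d(\varepsilon)=d\,S_\mu(d^{-1/2})+O(d).
\]
\end{theorem}
\begin{proof}
The lower bound is proved in Appendix \ref{app:lower} and the upper bound in Appendix \ref{app:upper}.
\end{proof}

\begin{corollary}\label{cor:dim}
Let $\mu$ have finite variance. Then $L_d(\varepsilon)\le\frac d4\log d+O(d)$. Moreover:
\begin{enumerate}
\item If $\mu$ has a bounded density, then
\[
L_d(\varepsilon)=\tfrac d4\log d+O(d),\qquad L^{\rm cell}_d(\varepsilon)=\tfrac d2\log d+O(d).
\]
\item If the local dimension $\alpha(z)=\lim_{r\to0}\log\mu([z-r,z+r])/\log r\in[0,1]$ exists for $\mu$-almost every $z$, then
\[
\frac{L_d(\varepsilon)}{d\log d}\to\frac12\int\frac{\alpha}{1+\alpha}\,d\mu,\qquad
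\frac{L^{\rm cell}_d(\varepsilon)}{d\log d}\to\frac12\int\alpha\,d\mu .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Let $t\le1\le y$ and $r=y\sqrt t$. Cover $[-y,y]$ by at most $2y/r+1$ intervals of length $r$. Any of them that contains a point with $r_t>r$ has mass less than $t/r$. Hence
\[
P\big(r_t(\theta_1)>y\sqrt t\big)\le 3/y+E\theta_1^2/y^2,
\]
and so $S_\mu(t)\le\frac12\log\frac1t+O(1)$. If the density is at most $K$, then $r_t\ge\sqrt{t/(2K)}$, which gives the reverse inequality. In that case we also have
\[
\log(\sqrt d/K)\le H(\lfloor\sqrt d\,\theta_1\rfloor)\le H(\lfloor\theta_1\rfloor)+\log(\sqrt d+2).
\]
This proves the first claim and (1).

For (2), the relation $r\mu([z-r,z+r])=r^{1+\alpha(z)+o(1)}$ gives $r_t(z)=t^{1/(1+\alpha(z))+o(1)}$. Thus $\log(r_t/t)/\log(1/t)\to\alpha/(1+\alpha)$ almost everywhere. Next, $[z-t,z+t]$ contains the cell of $z$ in the grid of mesh $t$, and lies in that cell and its two neighbours. By Jensen's inequality, $H(\lfloor\theta_1/t\rfloor)$ is therefore within $\log3$ of $-E\log\mu([\theta_1-t,\theta_1+t])$. By Lemmas \ref{lem:info} and \ref{lem:chain}, both integrands have second moment $O(\log^2(1/t))$. We may thus divide by $\log(1/t)$ and pass to the limit under the expectation.
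\end{proof}

\subsection{Comments on Theorem \ref{thm:main}}
\begin{enumerate}
\item The information dimension $\int\alpha\,d\mu$ determines the leading term of $L_d^{\rm cell}$ but not that of $L_d$. For the middle-thirds Cantor prior, $\alpha=\log2/\log3$ and
\[
\frac{L_d(\varepsilon)}{d\log d}\to\frac{\log2}{2\log6}=0.193\ldots
\]
A sparse prior with weight $\log2/\log3$ on a density and the remaining weight at zero has the same information dimension. Its limit is $\log2/(4\log3)=0.157\ldots$

\item Apart from one overflow symbol, the code in Appendix \ref{app:upper} treats each coordinate separately. Its encoder is deterministic if $\mu$ has no atoms.

\item The same proof applies to IID noise with mean zero, finite variance and a positive $C^2$ density $f$ satisfying
\[
\int\Big(f'(y)^2+\sup_{|s|\le1}f''(y-s)^2\Big)\frac{dy}{f(y)}<\infty .
\]

\item The lower bounds use that the encoder does not see $x$. They do not apply to grids fitted to the observed data.
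\end{enumerate}

\section{The term of order $d$}

Let $P_G$ be the standard gaussian distribution function, and put
\[
\sigma_\varepsilon=2P_G^{-1}\Big(\frac{1+\varepsilon}2\Big),\qquad
\omega_\mu=E\Var(\eta_1^2\,|\,x_1),\qquad
\omega(V)=2-\frac{2}{(1+V)^2}.
\]
If $\mu$ has a density, then $0<\omega_\mu\le2$. For $\mu=\mathcal N(0,V)$ we have $E[\eta_1^2|x_1]=x_1^2/(1+V)^2+\text{constant}$, so $\omega_\mu=\omega(V)$. Define
\[
R_d(\varepsilon)=\frac1d\Big(L_d(\varepsilon)-\frac d4\log d\Big).
\]

\begin{theorem}\label{thm:second}
Let $\mu$ have finite variance and a bounded density $p$, with differential entropy $h$. Then
\begin{equation}\label{eq:secondlow}
\liminf R_d(\varepsilon)\ge h-\tfrac12\log(\pi e\sigma_\varepsilon)-\tfrac14\log\omega_\mu .
\end{equation}
If in addition $\mu$ is a mixture of the distributions $\mathcal N(0,V)$ over a random variance $V$, then
\begin{equation}\label{eq:secondup}
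\limsup R_d(\varepsilon)\le h-\tfrac12\log(\pi e\sigma_\varepsilon)-\tfrac14E\log\omega(V).
\end{equation}
In particular, for $\mu=\mathcal N(0,V)$ with fixed $V>0$,
\begin{equation}\label{eq:gauss}
L_d(\varepsilon)=\frac d4\log\frac{2d\,V(V+1)^2}{(V+2)\,\sigma_\varepsilon^2}+o(d).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:second}.
\end{proof}

\subsection{Comments on Theorem \ref{thm:second}}
\begin{enumerate}
\item Every fixed error $\varepsilon<1$ costs the full leading term $\frac d4\log d$. By \eqref{eq:gauss}, the dependence on $\varepsilon$ first appears at order $d$.
\item For non-gaussian priors we do not determine whether $R_d(\varepsilon)$ converges. The next chapter bounds the gap for the priors used in \cite{Fos}.
\end{enumerate}

\chapter{Applying the bounds to GGD priors and sufficient statistics}

\section{The code length for GGD distributed parameters}

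The generalized gaussian distribution (GGD) with shape $\nu$ and variance $\lambda^{-1}$ has density $p(z)=p_0\exp(-|z/a|^\nu)$ for a suitable $a$, where
\[
p_0=\frac{\nu\,\Gamma(3/\nu)^{1/2}}{2\,\Gamma(1/\nu)^{3/2}}\,\lambda^{1/2}.
\]
In our units $\lambda^{-1}$ is the signal to noise ratio of a selected coefficient.

\begin{corollary}
For a GGD prior with $0<\nu\le2$, every limit point of $R_d(\varepsilon)$ lies in $[b,\,b+p_0/2]$, where
\[
b=\frac1\nu-\log p_0-\frac12\log\big(\sqrt2\,\pi e\sigma_\varepsilon\big).
\]
\end{corollary}
\begin{proof}
Here $h=1/\nu-\log p_0$, so the lower bound follows from $\omega_\mu\le2$. The function $y\mapsto\exp(-y^{\nu/2})$ is completely monotone, so the GGD is a gaussian scale mixture by Bernstein's theorem. Using $\log(1+y)\le\sqrt y$, the bound \eqref{eq:secondup} exceeds $b$ by
\[
\tfrac14E\log\Big(1+\frac1{V(V+2)}\Big)\le\tfrac14E(2V)^{-1/2}=\tfrac{\sqrt\pi}4\,p_0<\tfrac12p_0 .\qedhere
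\]
\end{proof}

\section{The size of an approximately sufficient statistic}

Let $\beta\sim\mathcal N(0,I_d)$, and given $\beta$ let $y_1,\dots,y_n$ be IID $\mathcal N(\beta,I_d)$. A blind code in the sense of \cite{HT} maps the sample to one of $N$ symbols and generates a new sample from the symbol. Its error is the total variation distance between the laws of the two samples given $\beta$, averaged over $\beta$.

\begin{corollary}\label{cor:suff}
For fixed $n\ge1$ and $d\to\infty$, the least $\log N$ for which the error can be at most $\varepsilon$ is
\[
\frac d2\log n+\frac d4\log\frac{2d}{\sigma_\varepsilon^2}+\frac d4\log\Big(1+\frac1{n(n+2)}\Big)+o(d).
\]
\end{corollary}
\begin{proof}
The sample mean $\bar y$ is sufficient, so codes for the sample and codes for $\bar y$ convert into each other with no increase in error. The pair $(\beta,\bar y)$ has IID gaussian coordinate pairs with squared correlation $n/(n+1)$. After scaling it is the pair $(x,\theta)$ with $V=n$. Now apply \eqref{eq:gauss}.
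\end{proof}

\appendix

\chapter{Notation and three lemmas}

Logarithms are natural. We write $\varphi$ for the standard gaussian density in any dimension, $\varphi_s$ for the density of $\mathcal N(0,s)$, $|I|$ for Lebesgue measure, and $\osc_If=\sup_If-\inf_If$. The letter $C$ denotes constants that depend only on $\mu$ and $\varepsilon$. Let $F$ be the distribution function of $\mu$ and $q$ its quantile function. We realize $\theta_i=q(U_i)$ with $U_i$ independent and uniform on $(0,1)$.

\begin{lemma}\label{lem:info}
Let $Y$ be a discrete function of $U_1$, and let $m(y)=P(Y=y)$. Suppose that $K\ge2$ and that for every $R\ge1$ the variable $Y$ takes at most $KR$ values on the event $|\theta_1|\le R$. Then $E\log^2m(Y)\le C\log^2K$.
\end{lemma}
\begin{proof}
For $s\ge0$ take $R=e^{s/2}$. Then
\[
P(m(Y)\le e^{-s})\le P(|\theta_1|>R)+KRe^{-s}\le(E\theta_1^2+K)e^{-s/2}.
\]
Integrating this tail bound gives the claim.
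\end{proof}

When $K=O(d)$, Chebyshev's inequality shows that a sum of $d$ independent copies of any variable lying between $0$ and $\log(1/m(Y))$ is within $d$ of its mean with probability tending to $1$. We use this without further comment.

\begin{lemma}\label{lem:count}
Let $Y=(Y_1,\dots,Y_d)$ have IID coordinates. Let $Y$ and $Z=(Z_1,\dots,Z_d)$ be conditionally independent given a variable $J$ with $N$ values. Suppose that $W>0$ and $E[W(Y_1)e^{-c(Y_1,z)}]\le A$ for every $z$. Then
\[
P\Big(\sum_ic(Y_i,Z_i)\le a,\ \sum_i\log W(Y_i)\ge b\Big)\le NA^de^{a-b}.
\]
\end{lemma}
\begin{proof}
The law of $(Y,Z)$ is at most $\sum_j\law(Y)\otimes\law(Z|J=j)$. Hence $E\prod_iW(Y_i)e^{-c(Y_i,Z_i)}\le NA^d$, and Markov's inequality applies.
\end{proof}

We next cover the graph of $F$ by a chain of rectangles of area $t\le1$. The set
\[
\{(u,z):F(z-)\le u\le F(z)\}
\]
is a continuous monotone curve. Start at $(u_0,z_0)=(\frac12,q(\frac12))$. If $u_j<1$, the product $(u-u_j)(z-z_j)$ grows continuously from $0$ to $\infty$ as we move up the curve. Let $(u_{j+1},z_{j+1})$ be a point where it equals $t$. Stop if $u_j=1$. Do the same in the other direction, stopping if $u_j=0$. Put
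\[
I_j=(u_j,u_{j+1}),\quad m_j=|I_j|,\quad \ell_j=z_{j+1}-z_j=t/m_j,\quad M_j=m_{j-1}+m_j+m_{j+1},
\]
with missing terms read as zero. Since $\ell_j\ge t$, the $I_j$ cover almost all of $(0,1)$. Also $q(I_j)\subset[z_j,z_{j+1}]$, so Lemma \ref{lem:info} applies to this partition with $K=4/t$. Let $H_t=\sum_jm_j\log(1/m_j)$.

\begin{lemma}\label{lem:chain}
For $u\in I_j$ we have $1/M_j\le r_t(q(u))/t\le1/m_j$. Consequently
\[
H_t-\log3\le\sum_jm_j\log(1/M_j)\le S_\mu(t)\le H_t .
\]
\end{lemma}
\begin{proof}
The closed interval of radius $\ell_j$ about $q(u)$ contains $[z_j,z_{j+1}]$, which has mass at least $m_j$. Thus $r_t(q(u))\le\ell_j$. If $r<t/M_j$, then $r<\ell_{j\pm1}$ for those neighbours that exist. The closed interval of radius $r$ then has mass at most $M_j<t/r$. Thus $r_t(q(u))\ge t/M_j$. Finally, $\sum_jm_j\log(M_j/m_j)\le\log\sum_jM_j\le\log3$.
\end{proof}

\chapter{The code length of cellwise discretizations}\label{app:cell}

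Put $t=d^{-1/2}$ and $H^*=H(\lfloor\theta_1/t\rfloor)$.

\emph{Upper bound.} Take cubes of side $t/k$, where $k=\lceil2/\varepsilon\rceil$. The entropy per coordinate is at most $H^*+\log k$. By Lemma \ref{lem:info}, the cubes of probability less than $\exp(-d(H^*+\log k+1))$ have total probability $o(1)$. Merge them into one cell, and let $Q_j$ be the prior conditioned on $C_j$.

Then $\theta'\sim\mu^d$, and $\|\theta-\theta'\|\le1/k$ outside the merged cell. The pair $(\theta'+\eta,\theta')$ has the law of $(x,\theta)$. Since $\TV(\mathcal N(\theta,I),\mathcal N(\theta',I))\le\|\theta-\theta'\|$, the error is at most $1/k+o(1)$.

\emph{Lower bound.} Consider a cellwise discretization with error at most $\varepsilon$. Let $\mu_j$ be the law of $\theta$ and $f_j$ the density of $x$, both given $J=j$. Let $g_j$ be the density of the absolutely continuous part of $Q_j$ with respect to $\mu_j$. Because $Q_j$ is carried by $C_j$,
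\[
1-\varepsilon\le E_J\iint\min\{\varphi(y-z),\,g_J(z)f_J(y)\}\,dy\,\mu_J(dz).
\]
Put $K=2/(1-\varepsilon)$ and $\chi_j(y,z)=\min\{\varphi(y-z)/f_j(y),K\}$. Since $\mu_j(g_j>K)\le1/K$,
\[
E_J\iint\chi_J(y,z)f_J(y)\,dy\,\mu_J(dz)\ge1/K .
\]
Let $\tilde\theta$ be a second draw from $\mu_J$, independent of $\theta$ given $J$. By Jensen's inequality,
\begin{align*}
K^{-2}&\le E\int\chi_J(y,\theta)\chi_J(y,\tilde\theta)f_J(y)\,dy\\
&\le K\,E\int\min\{\varphi(y-\theta),\varphi(y-\tilde\theta)\}\,dy
\le K\,Ee^{-\|\theta-\tilde\theta\|^2/8}.
\end{align*}
Hence $\|\theta-\tilde\theta\|^2\le8\log(2K^3)$ with probability at least $K^{-3}/2$.

Now apply Lemma \ref{lem:count} to $(\theta,\tilde\theta)$. Take $c(y,z)=(y-z)^2/t^2$, and let $W(y)$ be the reciprocal of the prior mass of the cell of $y$ in the grid of mesh $t$. We may take $A=1+2\sum_{k\ge0}e^{-k^2}<4$, $a=8d\log(2K^3)$ and $b=d(H^*-1)$. This gives $K^{-3}/2-o(1)\le N4^de^{a-b}$, that is, $\log N\ge dH^*-Cd$. \qed

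\chapter{The lower bound for arbitrary discretizations}\label{app:lower}

Put $t=d^{-1/2}$ and consider a discretization with error at most $\varepsilon$. Given $\theta'$, draw the $U_i'$ independently and uniformly from $[F(\theta_i'-),F(\theta_i')]$. The same operation applied to $(x,\theta)$ produces the law of $(x,U)$. Hence $\TV(\law(x,U),\law(x,U'))\le\varepsilon$. The vectors $U$ and $U'$ are independent given $J$, and $\eta$ is independent of $(U,U')$.

\emph{A test that forces $U'$ to be near $U$.} Define
\[
T(x,u)=\sum_{i=1}^d\Big(u_ix_i-\int_0^{u_i}q\Big),\qquad
c(u,v)=\int_v^u\big(q(u)-q(s)\big)\,ds\ge0 .
\]
Since $x_i=q(U_i)+\eta_i$,
\[
T(x,U)-T(x,U')=\sum_ic(U_i,U_i')+\langle\eta,U-U'\rangle .
\]
The variance of $T(x,U)$ is $O(d)$, and the last term has second moment at most $d$. Put $\beta=(1-\varepsilon)/4$. Choose $C$ so that each of the events
\[
|T(x,U)-ET(x,U)|>C\sqrt d,\qquad|\langle\eta,U-U'\rangle|>C\sqrt d
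\]
has probability at most $\beta$. Then $|T(x,U')-ET(x,U)|>C\sqrt d$ has probability at most $\varepsilon+\beta$. Therefore
\begin{equation}\label{eq:near}
P\Big(\sum_ic(U_i,U_i')/t\le3Cd\Big)\ge\beta .
\end{equation}

\emph{Counting.} Let $W=1/M_j$ on $I_j$, and put $a_j=m_j/M_j\le1$. We claim that
\begin{equation}\label{eq:kernel}
\int_0^1W(u)e^{-c(u,v)/t}\,du\le2e^2+1\qquad\text{for all }v\in[0,1].
\end{equation}
Consider the intervals $I_j$ lying to the right of $v$. Let $s_j$ be the sum of $a_i$ over those among them with $i\le j$. If $I_i$ is one of them with $i\le j-2$, then $q(u)-q(s)\ge\ell_{i+1}$ for $u\in I_j$ and $s\in I_i$. So $I_i$ contributes to $c(u,v)$ at least
\[
m_i\ell_{i+1}=t\,m_i/m_{i+1}\ge t\,a_i .
\]
Hence $c(u,v)/t\ge s_j-2$ on $I_j$, and these intervals contribute to \eqref{eq:kernel} at most
\[
e^2\sum_ja_je^{-s_j}\le e^2\int_0^\infty e^{-s}\,ds=e^2 .
\]
The intervals to the left of $v$ are treated in the same way, with $\ell_{i-1}$ in place of $\ell_{i+1}$. An interval containing $v$ contributes at most $1$. This proves \eqref{eq:kernel}.

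By Lemmas \ref{lem:info} and \ref{lem:chain}, $\sum_i\log W(U_i)\ge d(H_t-\log3-1)$ with probability tending to $1$. Lemma \ref{lem:count}, with \eqref{eq:near} and \eqref{eq:kernel}, now gives
\[
\log N\ge dH_t-O(d)\ge dS_\mu(t)-O(d).
\]
This is the lower bound of Theorem \ref{thm:main}. \qed

\chapter{The construction for an arbitrary prior}\label{app:upper}

\section{One bounded coordinate}

In this section $U$, $\theta$, $\eta$ and $x$ are scalars, and $t>0$ is arbitrary.

\begin{proposition}\label{prop:scalar}
Let $q:(0,1)\to[0,1]$ be nondecreasing, $U$ uniform, $\theta=q(U)$ and $x=\theta+\eta$. Let $(0,1)$ be divided, up to a null set, into countably many intervals $I$ with $|I|\osc_Iq\le t$. There is a function $\rho(u)\in\{8,16,32,\dots\}$, with $E\log\rho(U)\le C_0$, that has the following property.

Let the label $B$ record the interval $I$ containing $U$, the value $\rho=\rho(U)$, and which of $\rho^3$ equal parts of $I$ contains $U$. From $B$ and independent randomness one can generate $\theta'$ such that
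\[
\operatorname{KL}\big(\law(x,\theta')\,\|\,\law(x,\theta)\big)\le C_0t^2 .
\]
Here $C_0$ is an absolute constant.
\end{proposition}

\begin{proof}
\emph{Step 1: the function $\rho$.} Let
\[
G_\rho=\{u:\ |q(v)-q(u)|\le\rho|v-u|\text{ for all }v\in(0,1)\}.
\]
The measure $dq$ has mass at most $1$. The weak type inequality for its maximal function gives $|G_\rho|\ge1-2/\rho$. Let $\rho(u)$ be the least $\rho\in\{8,16,\dots\}$ such that $u\in G_\rho\cap[3/\rho,1-3/\rho]$. Then $P(\rho(U)>\rho)\le8/\rho$, so $E\log\rho(U)$ is bounded.

We identify a value of $B$ with the set of those $u$ that produce it, and call $\rho$ its level. A set $B$ of level $\rho$ lies in an interval $I_B$ with
\begin{equation}\label{eq:small}
|I_B|\osc_{I_B}q\le t\rho^{-3}.
\end{equation}
The intervals $I_B$ of one level are disjoint.

\emph{Step 2: an inequality for monotone fields.} Put $\gamma(u)=(q(u),q(u)^2)$. Let $\xi:(0,1)\to\R^2$ be integrable and depend on $u$ only through $q(u)$. Suppose that
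\[
s(u,v):=\langle\xi(u)-\xi(v),\gamma(u)-\gamma(v)\rangle\ge0
\]
for all $u,v$ in a set $\Omega$ of full measure. Let $\tilde U$ be a conditionally independent copy of $U$ given $B$. We claim that
\begin{equation}\label{eq:key}
Es(U,\tilde U)\le3t\|\xi\|_{L^1}.
\end{equation}
All points in this step are taken in $\Omega$. Write $\xi=(b,-w)$ and $\psi=b-2wq$. With $\delta=q(u)-q(v)$,
\begin{equation}\label{eq:s}
s(u,v)=\delta\,(\psi(u)-\psi(v))+\delta^2(w(u)+w(v)).
\end{equation}
It follows that
\begin{equation}\label{eq:haj}
\psi(u)-\psi(v)\le(|w(u)|+|w(v)|)(q(v)-q(u))\qquad\text{for }u<v .
\end{equation}
When $\delta=0$ this holds because $\psi(u)=\psi(v)$.

Let $u<v$ belong to $G_\rho$, and put $l=v-u$. Divide $(u,v)$ into the intervals $(u+2^{-k-1}l,\,u+2^{-k}l)$, $k\ge1$, and their mirror images about the midpoint. List them from left to right as $A_n$, $n\in\mathbb Z$. Choose $y_n\in A_n$ with $|w(y_n)|\,|A_n|\le\int_{A_n}|w|$.

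The points $y_{n-1}$ and $y_{n+1}$ are both within $4|A_n|$ of $u$, or both within $4|A_n|$ of $v$. Since $u,v\in G_\rho$, we get $q(y_{n+1})-q(y_{n-1})\le4\rho|A_n|$. Add up \eqref{eq:haj} along the chain $u,y_{-n},\dots,y_n,v$. For large $n$ the first link is at most
\[
2\rho\Big(|w(u)|\,|A_{-n}|+\int_{A_{-n}}|w|\Big),
\]
which tends to $0$, and the last link is bounded in the same way. Therefore $\psi(u)-\psi(v)\le4\rho\int_u^v|w|$. In other words,
\[
\Psi(u)=\psi(u)+4\rho\int_0^u|w|
\]
is nondecreasing on $G_\rho\cap\Omega$.

We have $\|\Psi\|_{L^1}\le(3+4\rho)\|\xi\|_{L^1}\le5\rho\|\xi\|_{L^1}$. If $\rho(u)=\rho$, then $G_\rho$ has measure at least $1/\rho$ on each side of $u$. By monotonicity, $|\Psi(u)|\le5\rho^2\|\xi\|_{L^1}$. Hence the oscillations of $\Psi$ over the sets $B$ of level $\rho$ sum to at most $10\rho^2\|\xi\|_{L^1}$.

For $u>v$ in one such set $B$, we have $\psi(u)-\psi(v)\le\osc_B\Psi$. We also have $\delta^2\le\rho|I_B|\osc_{I_B}q\le t\rho^{-2}$. By \eqref{eq:s} and \eqref{eq:small}, level $\rho$ contributes to $Es(U,\tilde U)$ at most
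\[
t\rho^{-3}\cdot10\rho^2\|\xi\|_{L^1}+2t\rho^{-2}\|w\|_{L^1}\le11t\|\xi\|_{L^1}/\rho .
\]
Summing over $\rho=8,16,\dots$ proves \eqref{eq:key}.

\emph{Step 3: existence of the decoder.} Let $\bar\gamma_B=E[\gamma(U)|B]$. To each coupling of the label $B$ with a uniform variable $U'$, associate the function
\[
k(u)=E[\bar\gamma_B\,|\,U'=u]-\gamma(u).
\]
These functions form a convex set $\mathcal K\subset L^2((0,1);\R^2)$. We claim that its distance from $0$ is at most $3t/2$. By separation in Hilbert space, it suffices to find for each unit vector $\xi_0\in L^2$ an element $k\in\mathcal K$ with $\int\langle\xi_0,k\rangle\ge-3t/2$.

Choose a coupling of $U'$ and $\theta$ that maximizes $E\langle\xi_0(U'),(\theta,\theta^2)\rangle$. This is an optimal transport problem with quadratic cost between two square integrable laws on $\R^2$. A maximizer exists, and it is concentrated on a monotone subset of $\R^2\times\R^2$ \cite[Theorems 4.1 and 5.10]{Vil}. Given $\theta$, draw $U$ from its conditional law given $q(U)=\theta$, independently of $U'$. Put
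\[
\xi(u)=E[\xi_0(U')\,|\,\theta=q(u)].
\]
Integrating the monotonicity inequality against two conditional laws shows that $\xi$ satisfies the hypothesis of Step 2. Also $\|\xi\|_{L^1}\le1$. Since $\theta=q(U')$ is a competing coupling,
\[
E\langle\xi_0(U'),\gamma(U')\rangle\le E\langle\xi_0(U'),\gamma(U)\rangle=E\langle\xi(U),\gamma(U)\rangle .
\]
The element $k$ associated with the coupling $(B(U),U')$ therefore satisfies
\[
\int\langle\xi_0,k\rangle\ge E\langle\xi(U),\bar\gamma_B-\gamma(U)\rangle=-\tfrac12Es(U,\tilde U)\ge-3t/2 .
\]
This proves the claim.

\emph{Step 4: the error.} Fix a coupling whose function $k=(k_1,k_2)$ has $\|k\|_{L^2}\le2t$. The decoder draws $U'$ from its conditional law given $B$, using fresh randomness, and returns $\theta'=q(U')$. Then $U'$ is uniform, and
\[
E[\theta-\theta'\,|\,U']=k_1(U'),\qquad E[(\theta-\theta')^2\,|\,U']=k_2(U')-2\theta'k_1(U').
\]
Given $U'$, the density of $x$ at $y$ is $E[\varphi(y-\theta)|U']$. Since $|\theta-\theta'|\le1$, Taylor's formula shows that it differs from $\varphi(y-\theta')$ by at most
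\[
|k(U')|\Big(|\varphi'(y-\theta')|+\tfrac32\sup_{|s|\le1}|\varphi''(y-\theta'-s)|\Big).
\]
Its $\chi^2$ divergence from $\varphi(\cdot-\theta')$ is thus at most an absolute constant times $|k(U')|^2$. The Kullback--Leibler divergence is no larger. Averaging over $U'$, and then passing from $U'$ to $\theta'$, proves the proposition.
\end{proof}

\section{The upper bound in Theorem \ref{thm:main}}

Return to the prior $\mu$ and the chain $I_j$, with $t=d^{-1/2}$. Let $p_k=\mu([k,k+1))$. The entropy $H(\lfloor\theta_1\rfloor)$ is finite by Lemma \ref{lem:info}. Fix an integer $n$ with $C_0/n^2\le\varepsilon^2/2$.

For $p_k>0$, the set $\{u:\lfloor q(u)\rfloor=k\}$ is an interval of length $p_k$. Rescale it to $(0,1)$, and subtract $k$ from $q$. Cut its intersection with each $I_j$ into $\lceil n/p_k\rceil$ equal parts. On each part, rescaled length times oscillation of $q$ is at most $m_j\ell_j/n=t/n$. Apply Proposition \ref{prop:scalar} to each $k$, and use the resulting code independently in each coordinate. By convexity and additivity, the total Kullback--Leibler divergence is at most $dC_0t^2/n^2\le\varepsilon^2/2$. By Pinsker's inequality the error is at most $\varepsilon/2$.

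It remains to bound the number of labels. A coordinate label consists of $j$, $k$, one of $\lceil n/p_k\rceil$ parts, the level $\rho$, and one of $\rho^3$ parts. Give it the weight
\[
m_j\,p_k\,\lceil n/p_k\rceil^{-1}\rho^{-4}.
\]
The weights sum to at most $1$. The negative logarithm of the weight is $\log(1/m_j)+Y$, where $Y\ge0$ and
\[
EY\le2H(\lfloor\theta_1\rfloor)+\log(2n)+4C_0 .
\]
Use Lemma \ref{lem:info} for the first term and Markov's inequality for the second. For large $d$, with probability at least $1-\varepsilon/2$, the product of the $d$ weights is at least $\exp(-dH_t-Cd)$. At most $\exp(dH_t+Cd)$ label strings have so large a weight. Merging all other strings into one symbol adds at most $\varepsilon/2$ to the error. Since $H_t\le S_\mu(t)+\log3$, the theorem follows. \qed

\chapter{The term of order $d$}\label{app:second}

Put $t=d^{-1/2}$. Since $p$ is bounded and has finite variance, $\log p(\theta_1)$ is integrable. Write $p^d$ for the density of $\mu^d$.

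\section{Proof of the lower bound \eqref{eq:secondlow}}

Fix $a>\sigma_\varepsilon\sqrt{\omega_\mu}$ and $\beta>0$. Suppose that for infinitely many $d$ there is a discretization with error at most $\varepsilon$ and
\begin{equation}\label{eq:short}
\log N\le d\big(h-\tfrac12\log(\pi eat)-5\beta\big).
\end{equation}
We derive a contradiction. Letting $a\downarrow\sigma_\varepsilon\sqrt{\omega_\mu}$ and $\beta\downarrow0$ then gives \eqref{eq:secondlow}.

\emph{The displacement is large.} Let $p'$ be the density of the absolutely continuous part of $\law(\theta')$. Let $A\subset\R^d$ be the set where $p^d\le e^{-d(h-\beta)}$ and $p'\le e^{d\beta}p^d$, with a Lebesgue null set carrying the singular part removed. By the law of large numbers and Markov's inequality, $\mu^d(A)\to1$.

The labels $j$ with $P(J=j)<e^{-d\beta}/N$ have total probability at most $e^{-d\beta}$. For every other $j$, the restrictions to $A$ of $\law(\theta|J=j)$ and of $Q_j$ have densities at most
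\[
Ne^{-d(h-3\beta)}\le(\pi eat)^{-d/2}e^{-2d\beta}=:K .
\]
Among functions $0\le f,g\le K$ with integrals at most $1$, the quantity
\[
\iint f(y)g(y')\,\mathbf 1\{\|y-y'\|^2\le a\sqrt d\}\,dy\,dy'
\]
is largest when both equal $K$ on the centred ball of volume $1/K$. Indeed, Riesz's rearrangement inequality \cite[Theorem 3.7]{LL} lets us take $f$ and $g$ radially nonincreasing. The convolution of either with the indicator of a centred ball is then radially nonincreasing, so the other is best concentrated on the smallest ball allowed.

By Stirling's formula, the radius $R$ of the ball of volume $1/K$ satisfies $2R^2=(1+o(1))e^{4\beta}a\sqrt d$. The squared distance between two independent uniform points of this ball, divided by $2R^2$, tends to $1$ in probability. Since $\theta$ and $\theta'$ are independent given $J$, we conclude that
\begin{equation}\label{eq:far}
P\big(\theta'\in A,\ \|\theta-\theta'\|^2\le a\sqrt d\big)\to0 .
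\end{equation}

\emph{The displacement is detected.} Let $m(y)=E[\eta_1^2|x_1=y]$ and
\[
T(x,z)=\sum_i\big((x_i-z_i)^2-m(x_i)\big).
\]
By the central limit theorem, $T(x,\theta)/\sqrt d$ converges in law to $\mathcal N(0,\omega_\mu)$. With $\Delta=\theta-\theta'$,
\[
T(x,\theta')=T(x,\theta)+\|\Delta\|^2+2\langle\eta,\Delta\rangle .
\]
Given $\Delta$, the last term is $\mathcal N(0,4\|\Delta\|^2)$. On the event $\|\Delta\|^2>a\sqrt d$ we therefore have $T(x,\theta')\ge T(x,\theta)+(1-o_P(1))a\sqrt d$.

Consider the set of pairs $(x,z)$ with $z\notin A$ or $T(x,z)>a\sqrt d/2$. Put $y_0=a/(2\sqrt{\omega_\mu})>\sigma_\varepsilon/2$. Under $\law(x,\theta)$ the probability of this set tends to $1-P_G(y_0)$. Under $\law(x,\theta')$ it is at least $P_G(y_0)-o(1)$, by \eqref{eq:far}. The error is thus at least $2P_G(y_0)-1-o(1)$, which exceeds $\varepsilon$ for large $d$. \qed

\section{Proof of the upper bound \eqref{eq:secondup}}

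Finite variance gives $EV<\infty$, and boundedness of $p$ gives $EV^{-1/2}<\infty$. So $\log V$ and $\log\omega(V)$ are integrable. Fix $0<s<\sigma_\varepsilon$, and let $d$ be large.

\emph{An auxiliary product law.} In each coordinate, independently, draw $V$ and put
\[
D=\min\Big\{\tfrac12st\sqrt{\omega(V)},\ V\sqrt t\Big\},
\]
\[
\kappa=1-\frac{DV}{(V+2)(V-D)},\qquad D'=D-\frac{D^2V^2}{(V+2)^2(V-D)} .
\]
Then $1-2\sqrt t\le D'/D\le1$. Draw $M\sim\mathcal N(0,V-D)$. Given $(V,M)$, draw independently $\theta_i\sim\mathcal N(M,D)$ and $\theta'_i\sim\mathcal N(\kappa M,D')$, and put $x_i=\theta_i+\eta_i$. Thus $\theta\sim\mu^d$.

Given $V$, the pair $(\theta_i/\sqrt V,\,x_i-\theta_i)$ is standard gaussian. A direct calculation shows that $(\theta_i'/\sqrt V,\,x_i-\theta_i')$ is centred gaussian with covariance $I+\Sigma$, where
\[
\Sigma=\frac{2D}{V+2}\begin{pmatrix}-1&-V^{-1/2}\\-V^{-1/2}&V+2\end{pmatrix},\qquad
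\tfrac12\operatorname{tr}\Sigma^2=\frac{4D^2}{\omega(V)}\le\frac{s^2}d .
\]
Condition on all $d$ variances. We are then comparing $\mathcal N(0,I_{2d})$ with a centred gaussian whose covariance has eigenvalues $1+e_k$, where $\frac12\sum e_k^2\le s^2$ and $|e_k|\le\sqrt2st$. Under the first law the log likelihood ratio is
\[
\Lambda=\frac12\sum_k\Big(\frac{e_k}{1+e_k}Z_k^2-\log(1+e_k)\Big),
\]
with $Z_k$ independent standard gaussians. Along any sequence with $\frac12\sum e_k^2\to s_0^2$, it converges in law to $\mathcal N(-s_0^2/2,s_0^2)$. The total variation distance $E(1-e^\Lambda)_+$ then tends to $2P_G(s_0/2)-1$. Since $s_0\le s$, the resulting upper bound is uniform in the variances. So under the auxiliary law
\begin{equation}\label{eq:aux}
\TV\big(\law(x,\theta),\law(x,\theta')\big)\le2P_G(s/2)-1+o(1).
\end{equation}

\emph{Reduction to finitely many labels.} Let $W$ be the vector of all $d$ pairs $(V,M)$, and let $W^{(1)},\dots,W^{(N)}$ be independent copies of it. For a vector $Y$ with conditional density $f(y|W)$ and marginal density $f(y)$, put $\imath_Y=\log(f(Y|W)/f(Y))$. The soft covering lemma \cite{Cuf} states that for every real $g$,
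\begin{equation}\label{eq:soft}
E\,\TV\Big(\frac1N\sum_jf(\cdot|W^{(j)}),\,f\Big)\le P(\imath_Y>g)+\frac12\sqrt{e^g/N}.
\end{equation}
(To prove it, split $f(y|w)$ according to whether it exceeds $e^gf(y)$, and bound the variance of the smaller part.) We apply it to $Y=\theta$ and to $Y=(x,\theta')$. Put
\[
b_d=h-\tfrac12\log(\pi est)-\tfrac14E\log\omega(V).
\]
By dominated convergence, $\log(D/t)\to\log(s\sqrt{\omega(V)}/2)$ in $L^1$. The law of large numbers gives
\[
\imath_\theta=\sum_i\big(\log\varphi_{D_i}(\theta_i-M_i)-\log p(\theta_i)\big)=db_d+o_P(d).
\]
For $Y=(x,\theta')$, the marginal density $f(Y)$ is at least $d^{-1}p^d(\theta')\varphi(x-\theta')$ with probability at least $1-1/d$. On that event
\[
\imath_{(x,\theta')}\le\log d+\sum_i\log\frac{\varphi_{1+D_i}(x_i-M_i)}{\varphi(x_i-\theta_i')}
+\sum_i\log\varphi_{D_i'}(\theta_i'-\kappa_iM_i)-\sum_i\log p(\theta_i').
\]
The first sum is $o_P(d)$, because $D_i\le st$ and $x_i-\theta_i'$ has variance $1+2D_i$ given $V_i$. The second sum is $d(b_d-h)+o_P(d)$. Given $V_i$, the variable $\theta_i'$ is centred gaussian with variance at most $V_i$, and $p(z)$ decreases with $|z|$. So $-\log p(\theta_i')$ is stochastically smaller than $-\log p(\theta_i)$. Hence $\imath_{(x,\theta')}\le db_d+o_P(d)$.

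Fix $\beta>0$, and take $g=d(b_d+\beta)$ and $N=\lceil e^{d(b_d+2\beta)}\rceil$. By \eqref{eq:soft} there are fixed values $w^{(1)},\dots,w^{(N)}$ for which both distances are $o(1)$. Consider the law in which $J$ is uniform and $(\theta,x,\theta')$ is drawn as above given $W=w^{(J)}$. Take as encoder its conditional law of $J$ given $\theta$, and as $Q_j$ its law of $\theta'$ given $J=j$.

Running this discretization with $\theta\sim\mu^d$ changes only the marginal law of $\theta$, and by $o(1)$ in total variation. So the resulting law of $(x,\theta')$ is within $o(1)$ of the auxiliary one. By \eqref{eq:aux} the error is below $\varepsilon$ for large $d$. Letting $\beta\downarrow0$ and $s\uparrow\sigma_\varepsilon$ proves \eqref{eq:secondup}.

For $\mu=\mathcal N(0,V)$ we have $\omega_\mu=\omega(V)$ and $h=\frac12\log(2\pi eV)$. The two bounds then coincide and give \eqref{eq:gauss}. \qed

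\end{document}
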